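# ADAPTIVE CONTROL OF A UNIFORMLY MIXING PARTIALLY OBSERVED MARKOV CHAIN WITH RARELY OBSERVED COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study long run average cost control of an unknown hidden Markov chain on an arbitrary Borel space. The transition densities lie between known positive bounds, and the observation is a finite-valued signal sent through a known channel. The cost is hidden, except that its accumulated value may be read at prescribed times with gaps \(O(\sqrt t)\). For a finite control set we construct a control that makes \(\exp(O(\sqrt{\log n}))\) readings in \(n\) steps and has regret at most \(\sqrt n\exp(O(\log n/\log\log n))\), almost surely and in the mean. No identifiability is assumed, and the bounds do not depend on the number of states. Both orders are minimax optimal up to the constants in the exponents. For a compact control set and data uniformly continuous in the control, we obtain an exactly self-optimizing control.

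*2020 Mathematics Subject Classification:* Primary 93E35; Secondary 93E20, 93E11.

*Key words and phrases:* adaptive control, partial observation, average cost, aggregated feedback, minimax regret.

**1. Introduction.** Let \(x_k\) be a Markov chain on a Borel space \(E\), with controls \(v_k\in V\) and transition probabilities \(p(x,v,x')\nu(dx')\), where \(\nu\) is a probability measure. At time \(k\ge1\) the controller sees \(y_k\), drawn from a law that depends only on \(x_k\). The cost of step \(k\) is \(c(x_k,v_k)\in[0,1]\). We make three assumptions.

(A.1) \(\beta\le p(x,v,x')\le 1/\beta\) for a known \(\beta\in(0,1)\).

(A.2) The law of \(y_k\) is \(\sum_{i=1}^s g_i(x_k)Q_i\), where \(Q_1,\dots,Q_s\) are known probability measures and \((g_i(x))\) is a probability vector.

(A.3) The sum \(\sum_{k<t}c(x_k,v_k)\) may be read at known times \(0=t_0<t_1<\dots\), where \(t_{j+1}-t_j\le T(1+\sqrt{t_j})\).

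The whole *model* \(\alpha=(E,\nu,p,g,c)\) is unknown, as is the initial law. The functions \(p,g,c\) need only be measurable. Assumption (A.2) holds for every finite observation alphabet, and it allows useless observations.

A control is *admissible* if \(v_k\) is a function of \(y_1,\dots,y_k\). It is *adaptive* if it may also use readings of the cost, taken at those times \(t_j\) that it selects. Let \(\lambda^\alpha\) be the infimum of \(\limsup n^{-1}\mathbb E\sum_{k<n}c(x_k,v_k)\) over admissible controls. For the true model \(\alpha_0\) put
\[
R_n=\sum_{k<n}c(x_k,v_k)-n\lambda^{\alpha_0},\qquad \ell(n)=\frac{\log n}{\log\log n}.
\]

Di Masi and Stettner [6] considered \(E=\{1,\dots,s\}\), uniformly positive transition matrices, state indicators observed in Gaussian noise, compact \(V\), and \(t_j=jT\). After the cost is rescaled, their model satisfies (A.1)–(A.3) with \(\nu\) uniform and \(g_i(x)=1_{\{x=i\}}\). For a compact parameter set and each \(\varepsilon>0\), their main theorem gives a procedure with \(\limsup R_n/n\le\varepsilon\) a.s. The number of readings is proportional to \(n\).

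Our aim is to determine how small the regret can be and how many readings this requires. For finite \(V\) with at least two elements we prove the following.

- One adaptive control makes at most \(e^{C\sqrt{\log n}}\) readings and has \(R_n\le\sqrt n\,e^{C\ell(n)}\), in the mean and eventually a.s., for all models satisfying (A.1)–(A.3) (Theorem 1).
- Even with a reading at every step, the worst-case expected regret is at least \(\sqrt n\,e^{\ell(n)/10}\) for large \(n\) (Theorem 2(a)).
- With \(e^{o(\sqrt{\log n})}\) readings, the worst-case expected regret is \(n^{1-o(1)}\) (Theorem 2(b)).

For compact \(V\) and data uniformly continuous in \(v\), Corollary 1 gives the theorem of [6] with \(\varepsilon=0\) and \(n^{o(1)}\) readings, without a rate. The procedure is not computationally efficient.

Section 2 compares the filters and costs of two models. Section 3 shows that the class of all models has small linear dimension and much smaller entropy. Section 4 contains the algorithm and Section 5 the lower bounds.

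Near-optimal control of finite connected models with observed rewards was obtained in [8]. Regret of order \(n^{2/3}\) was proved in [21] and, under technical conditions, in [10]. The closest rate is the \(\widetilde O(\sqrt n)\) bound of Russo, Metelli and Restelli [18]. It concerns finite observable ergodic models with a reward at each step, and Theorem 2(a) shows that it cannot extend to our class. Discounted problems under mixing are treated in [12], where the sample complexity exponent depends on the mixing rate, and in [20], where the statistical part of the regret is \(n^{3/4}\). Aggregated rewards in fully observed problems appear in [7].

Several tools are borrowed. Lemma 1 is classical filter forgetting [4]. Widths were bounded by counting monomials in [5], [15]. Likelihood confidence sets and bounds of the type of Lemma 4 appear in [16], and barycentric spanners in [3]. The planning step combines optimistic elimination [11], [19] with the majority-vote simulation of query learning [9]. The lower bounds use combination locks [14], the change of measure of [2], and a reduction from set disjointness as in [1].

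**2. Filters and finite horizon costs.** Until Corollary 1, \(V\) is finite and \(C\) denotes constants depending only on \(\beta,|V|,s,T\). The symbol \(|\cdot|\) applied to a vector is the maximum norm.

Fix \(v^\circ\in V\). Under this control the chain has an invariant law with density in \([\beta,1/\beta]\). We take that law as \(\nu\) and replace \(\beta\) by \(\beta^2\), keeping the same notation. Let \(A\) be the set of all models so normalized.

Put \(q=\sum Q_i\), \(q_i=dQ_i/dq\) and \(g(x,y)=\sum g_i(x)q_i(y)\). A *record* of length \(t\) is a sequence \(w_t=(y_0,v_0,\dots,y_{t-1},v_{t-1})\). A *law* \(u\) of length \(H\) selects each \(v_t\), \(t<H\), as a measurable function of \(y_0,\dots,y_t\). If \(x_0\sim\nu\), the record has distribution \(P^u_\alpha=\Lambda^\alpha\sigma^u\). Here \(\sigma^u\) is the image of \(q^{\otimes H}\) under \(u\), and
\[
\Lambda^\alpha(w_H)=\int\prod_{t<H}g(x_t,y_t)p(x_t,v_t,x_{t+1})\,\nu(dx_0)\cdots\nu(dx_H).
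\]
Let \(J_\alpha(u)\) be the expected cost per step, and let
\[
h_u(\alpha,\theta)^2=\int(\sqrt{\Lambda^\alpha}-\sqrt{\Lambda^\theta})^2d\sigma^u .
\]
The identity \(a^2-b^2=2b(a-b)+(a-b)^2\) gives, with \(h=h_u(\alpha,\theta)\),
\[
|\mathbb E^u_\alpha G-\mathbb E^u_\theta G|\le 2h(\mathbb E^u_\theta G^2)^{1/2}+h^2\sup|G|. \tag{1}
\]

Define \(f^\alpha(w_t)\in[0,1]^{s+1}\) by
\[
f_0^\alpha(w_t)=\mathbb E_\alpha[c(x_{t-1},v_{t-1})\mid w_t],\qquad f_i^\alpha(w_t)=\mathbb E_\alpha[g_i(x_t)\mid w_t],
\]
with \(f_0^\alpha=0\) on the empty record. In Bayes' formula we replace \(g(\cdot,y)\) by 1 whenever \(\int g(x,y)\nu(dx)=0\), so that \(f^\alpha\) is defined on every record. The next observation has density \(r^\alpha(y\mid w)=\sum_{i\ge1}f_i^\alpha(w)q_i(y)\).

**Lemma 1.** *Let \(t\ge L\), and let \(w_t'\) consist of the last \(L\) pairs of \(w_t\). Then \(|f^\alpha(w_t)-f^\alpha(w_t')|\le(1-\beta^2)^{L-1}\). Moreover, for \(G\ge0\),*
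\[
\mathbb E^u_\alpha G(w_t')\le\beta^{-1}\sup_{u'}\mathbb E_\alpha^{u'}G,
\]
*where \(u'\) ranges over laws of length \(L\).*

**Proof.** The earlier part of the record changes the density of the first state of the window from 1 to a density with values in \([\beta,1/\beta]\). This gives the second claim.

Conditionally on the record, the states in the window form a Markov chain. Its transition densities are proportional to \(p(x,v,x')b(x')\), where \(b\ge0\) depends only on the position and on \(w_t'\). They are therefore at least \(\beta^2b(x')/\int b\,d\nu\). Coupling over \(L-1\) transitions gives the first claim. ∎

Let \(\mathcal P\) be the set of probability densities with values in \([\beta,1/\beta]\). Let \(U_t(\pi)\) be the least expected cost of \(t\) steps when \(x_0\) has density \(\pi\).

**Lemma 2.** (a) *\(|U_t(\pi)-t\lambda^\alpha|\le\beta^{-2}\) for \(\pi\in\mathcal P\).*

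(b) *If \(u\) has length \(H\) and \(J_\alpha(u)\le\lambda^\alpha+\Delta\) with \(\Delta\ge1/H\), then*
\[
\mathbb E^u_\alpha\Big(\sum_{t<H}(c(x_t,v_t)-\lambda^\alpha)\Big)^2\le C\Delta H^2 .
\]

**Proof.** (a) Let \(m_t\) and \(M_t\) be the infimum and supremum of \(U_t\) on \(\mathcal P\). Given the whole past, the next state has a density in \(\mathcal P\). Hence \(m_t\) is superadditive, and from any initial law \(t\) steps cost at least \(m_{t-1}\ge m_t-1\) in the mean.

For \(\pi,\pi'\in\mathcal P\) we can write \(\pi=\beta^2\pi'+(1-\beta^2)\pi''\) with a probability density \(\pi''\). Thus \(m_t\ge\beta^2M_t+(1-\beta^2)(m_t-1)\), and
\[
M_t-m_t\le\beta^{-2}. \tag{2}
\]
By dynamic programming \(M_t\) is subadditive, so some \(\lambda\) satisfies \(m_t\le t\lambda\le M_t\) for all \(t\).

Cut time into blocks of length \(t\). No admissible control has average cost below \(m_t/t\). Using in each block the law that is optimal for the current filter gives at most \(M_t/t\). Hence \(\lambda=\lambda^\alpha\).

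(b) Put \(X_t=c(x_t,v_t)-\lambda^\alpha\). Let \(Y_t\) be the conditional mean of \(\sum_{j>t}X_j\) given all states, observations and controls up to time \(t\). By (a), \(Y_t\ge-\beta^{-2}\) and \(\mathbb EY_t\le\Delta H+\beta^{-2}\). So \(\mathbb E|Y_t|\le\Delta H+3\beta^{-2}\). Finally, \(\mathbb E(\sum X_t)^2\le H+2\sum\mathbb E|Y_t|\). ∎

For a fixed horizon \(H\), set \(W_H=0\) and
\[
T_t(w,y,v)=f_0^\alpha(w,y,v)+W_{t+1}(w,y,v),\qquad W_t(w)=\int\min_vT_t(w,y,v)\,r^\alpha(y\mid w)\,q(dy).
\]
Let \(u_\alpha\) be a law that always selects a minimizer. The error of model \(\alpha\) when \(\theta\) is true and \(u\) is used is \(d(\theta,\alpha,u)=e+|\kappa|\), where
\[
e=\frac1H\sum_{t<H}\mathbb E^u_\theta\int|r^\alpha-r^\theta|(y\mid w_t)\,q(dy),\qquad
\kappa=\frac1H\sum_{t<H}\mathbb E^u_\theta(f_0^\theta-f_0^\alpha)(w_{t+1}).
\]
The absolute value is outside the sum defining \(\kappa\), because readings reveal only sums of costs.

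**Proposition 1.** *For all models \(\theta,\alpha\) and laws \(u\) of length \(H\), with \(h=h_u(\alpha,\theta)\),*
\[
J_\theta(u_\alpha)-\lambda^\alpha\le C\big(d(\theta,\alpha,u_\alpha)+1/H\big), \tag{3}
\]
\[
d(\theta,\alpha,u)\le|J_\theta(u)-J_\alpha(u)|+C\big(h\,|J_\alpha(u)-\lambda^\alpha|^{1/2}+h^2+1/H\big). \tag{4}
\]

**Proof.** By Lemma 2(a), \(|T_t-(H-t)\lambda^\alpha|\le C\) on all records. So
\[
G=\frac1H\sum_{t<H}\big[T_t(w_t,y_t,v_t)-\min_vT_t(w_t,y_t,v)\big]
\]
takes values in \([0,C]\). Let \(e_t=\int|r^\alpha-r^\theta|(y\mid w_t)q(dy)\). Under \(\theta\), the mean of \(\min_vT_t\) given \(w_t\) differs from \(W_t(w_t)\) by at most \(Ce_t\). Telescoping gives
\[
|J_\theta(u)-\lambda^\alpha-\kappa-\mathbb E^u_\theta G|\le C(e+1/H). \tag{5}
\]
Since \(G=0\) under \(u_\alpha\), this proves (3).

Next let \(h_t\) be the Hellinger distance between \(r^\alpha(\cdot\mid w_t)\) and \(r^\theta(\cdot\mid w_t)\), so that \(e_t\le2h_t\). Let \(\mu_t=\sqrt{\Lambda^\alpha\Lambda^\theta}\,\sigma^u\) on records of length \(t\). The total masses of \(\mu_t\) and \(\mu_{t+1}\) differ by \(\frac12\int h_t^2d\mu_t\ge\frac12\int h_t^2d\mu_H\). Summing gives \(\int\sum h_t^2\,d\mu_H\le h^2\).

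Thus \(X=H^{-1}\sum e_t\in[0,2]\) satisfies \(\int X^2d\mu_H\le4h^2/H\). As \(\Lambda^\theta\le2\sqrt{\Lambda^\alpha\Lambda^\theta}+(\sqrt{\Lambda^\alpha}-\sqrt{\Lambda^\theta})^2\), we get
\[
e\le 2\int X\,d\mu_H+2h^2\le 4h^2+2/H. \tag{6}
\]

By (5) with \(\theta=\alpha\), we have \(|\mathbb E^u_\alpha G-J_\alpha(u)+\lambda^\alpha|\le C/H\). Comparing with (5),
\[
|\kappa|\le|J_\theta(u)-J_\alpha(u)|+|\mathbb E^u_\theta G-\mathbb E^u_\alpha G|+C(e+1/H).
\]
Now (4) follows from (6), from (1) with the models interchanged, and from \(G^2\le CG\). ∎

**3. Dimension and entropy of the class of models.** Assumption (A.1) makes the transition operators Hilbert–Schmidt on \(L^2(\nu)\). This takes the place of a compact parameter set.

**Lemma 3.** *Fix \(m\ge2\) and \(a>0\). Consider all arrays*
\[
\big(\langle e_1,M_{i_1}\cdots M_{i_L}e_1\rangle\big)_{i\in\{1,\dots,m\}^L},
\]
*where \(e_1\) is a unit vector in a real Hilbert space and \(M_1,\dots,M_m\) have Hilbert–Schmidt norm at most 1. There is \(C'=C'(m,a)\) such that, for large \(L\) and in the maximum norm:*

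(a) *all these arrays lie within \(e^{-aL}\) of one linear space of dimension at most \(\exp(C'L/\log L)\);*

(b) *they are covered by at most \(\exp\exp(C'\sqrt L)\) balls of radius \(e^{-aL}\).*

**Proof.** (a) Put \(N=\lceil L^{1/3}\rceil\). Let \(\Pi\) be the orthogonal projection onto the span of \(e_1\) and the \(N-1\) leading eigenvectors of \(\sum M_i^*M_i\). This operator has trace at most \(m\), so \(\|M_i\Pi^\perp\|\le\sqrt{m/N}\).

Insert \(\Pi+\Pi^\perp\) between consecutive factors and expand. The terms with more than \(k\) factors \(\Pi^\perp\) total at most \(2^L(m/N)^{k/2}\). This is at most \(e^{-aL}\) for some \(k=O(L/\log L)\).

Let \(e_1,\dots,e_N\) be an orthonormal basis of the range of \(\Pi\), padded with zeros if necessary. The remaining terms form a polynomial in the variables
\[
\langle e_j,M_{b_0}\Pi^\perp M_{b_1}\cdots\Pi^\perp M_{b_l}e_{j'}\rangle ,
\]
whose coefficients depend only on the word \(i\). Give the displayed variable weight \(l\). There are \(N^2m^{l+1}\) variables of weight \(l\), and each monomial has degree at most \(L\) and weight at most \(k\). With \(z=1/(2m)\), the number of such monomials is at most
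\[
(L+1)^{N^2m}z^{-k}\prod_{l\ge1}(1-z^l)^{-N^2m^{l+1}}\le(L+1)^{N^2m}(2m)^ke^{2N^2m}.
\]
Their coefficient arrays span the required space.

(b) Put \(j=\lceil\sqrt L\rceil\). Each \(M_i\) is the sum of an operator of rank at most \(r\) and one of norm at most \(r^{-1/2}\). Hence a product of \(j\) of them is within \(r^{-j/2}\) of an operator of rank at most \(jr\).

Let \(\Pi\) now project onto the span of the ranges of these \(m^j\) operators and of the vectors \(M_{i_1}\cdots M_{i_l}e_1\) with \(0\le l<j\). Every vector \(M_{i_1}\cdots M_{i_l}e_1\), for any \(l\), is within \(r^{-j/2}\) of this span. By induction on \(l\), replacing each \(M_i\) by \(\Pi M_i\Pi\) changes the array by at most \(Lr^{-j/2}\). This is below \(e^{-aL}/2\) for some \(r=e^{O(\sqrt L)}\).

We are left with \(m\) contractions on a space of dimension \(b=e^{O(\sqrt L)}\), with \(e_1\) as first basis vector. Such contractions have an \(\varepsilon\)-net of size \((3/\varepsilon)^{b^2}\) in the operator norm. Take \(\varepsilon=e^{-aL}/(2L)\). ∎

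From now on \(n\) is large, and
\[
\delta=n^{-6},\qquad L=\lceil7\beta^{-2}\log n\rceil,\qquad H=\lceil\sqrt n\,\rceil .
\]
Then \((1-\beta^2)^{L-1}\le\delta\). On records of length \(L\) put \(F^\alpha=\Lambda^\alpha f^\alpha\), so that \(\Lambda^\alpha=\sum_{i\ge1}F^\alpha_i\). We use the norm \(\|F\|=\sup_u\int|F|\,d\sigma^u\), identifying functions at distance zero.

**Proposition 2.** (a) *There is a linear space of dimension \(D\le e^{C\ell(n)}\) that contains, for each \(\alpha\in A\), a function \(\widetilde F^\alpha\) with \(\|F^\alpha-\widetilde F^\alpha\|\le\delta\).*

(b) *There is a finite set \(\mathcal N\subset A\) with \(\log|\mathcal N|\le e^{C\sqrt{\log n}}\) and the following property. For each \(\alpha_0\in A\) there is \(\alpha_*\in\mathcal N\) such that, for all laws \(u\) of length at most \(n\),*
\[
\|P^u_{\alpha_0}-P^u_{\alpha_*}\|_{TV}+|J_{\alpha_0}(u)-J_{\alpha_*}(u)|\le Cn\delta. \tag{7}
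\]

**Proof.** Let \(M_{iv}\) have kernel \(g_i(x)p(x,v,x')\) on \(L^2(\nu)\). Let \(M^j_{iv}\) have this kernel multiplied by \(c(x,v)\) if \(j=0\), and by \(g_j(x')\) if \(j\ge1\). All these operators have Hilbert–Schmidt norm at most \(1/\beta\), and
\[
F_j^\alpha(w)=\sum_{i_0,\dots,i_{L-1}}\langle1,M_{i_0v_0}\cdots M_{i_{L-2}v_{L-2}}M^j_{i_{L-1}v_{L-1}}1\rangle\prod_{t<L}q_{i_t}(y_t).
\]
So \(F^\alpha\) is the image of an array as in Lemma 3 under a fixed linear map of norm at most \((s/\beta)^L\). Taking \(a\) large gives (a). It also gives a set \(\mathcal N\) of the stated size with \(\|F^{\alpha_0}-F^{\alpha_*}\|\le\delta\).

The last bound holds for shorter records too: prefix them with steps under \(v^\circ\) and integrate those out. We also have
\[
\Lambda^{\alpha_0}|f^{\alpha_0}-f^{\alpha_*}|\le(s+1)|F^{\alpha_0}-F^{\alpha_*}| .
\]
Lemma 1 therefore gives \(\mathbb E^u_{\alpha_0}|f^{\alpha_0}-f^{\alpha_*}|(w_t)\le C\delta\) for every \(t\). Summing the one-step errors bounds the total variation. The bound on \(J\) follows because \(J_\alpha(u)\) is the time average of \(\mathbb E^u_\alpha f_0^\alpha(w_{t+1})\). ∎

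The filter is not linear in \(F^\alpha\). Once the laws of short records are roughly known, a quadratic approximation suffices.

**Proposition 3.** *Let \(S\subset A\) be finite, \(\theta\in S\) and \(\eta\ge\delta\). Suppose that \(h_u(\alpha,\theta)^2\le\eta\) for all \(\alpha\in S\) and all laws of length \(L\). Then there are vectors \(\psi_\alpha\in[-1,1]^{D+D^2}\) and, for each law \(u\) of length \(H\), a seminorm \(N_u\le CD^2|\cdot|\), such that*
\[
|d(\theta,\alpha,u)-N_u(\psi_\alpha)|\le C(D^3\eta+L/H)\qquad(\alpha\in S).
\]

**Proof.** Among the vectors \(\widetilde F^\alpha-\widetilde F^\theta\) choose a basis of their span with maximal determinant, indexed by models \(\alpha_i\). By Cramer's rule, \(F^\alpha-F^\theta\) is within \(CD\delta\) of \(\sum a_i(F^{\alpha_i}-F^\theta)\), with \(|a_i|\le1\).

On \(\{\Lambda^\theta>0\}\) put
\[
\rho_\alpha=\Lambda^\alpha/\Lambda^\theta-1,\qquad b_\alpha=(1+\rho_\alpha)(f^\alpha-f^\theta)=(F^\alpha-\Lambda^\alpha f^\theta)/\Lambda^\theta .
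\]
Both are linear in \(F^\alpha-F^\theta\). Hence \(\tilde\rho=\sum a_i\rho_{\alpha_i}\) and \(\tilde b=\sum a_ib_{\alpha_i}\) satisfy, for each law \(u'\) of length \(L\),
\[
\mathbb E_\theta^{u'}(|\rho_\alpha-\tilde\rho|+|b_\alpha-\tilde b|)\le CD\delta .
\]
Also \(\mathbb E^{u'}_\theta\min(1,\rho_\alpha^2)\le6\eta\). So the set \(B=\{\Lambda^\theta>0,\ |\rho_{\alpha_i}|\le1/D\text{ for all }i\}\) has \(P_\theta^{u'}(B^c)\le6D^3\eta\). On \(B\) we have \(|\tilde\rho|\le1\), and therefore
\[
|f^\alpha-f^\theta-(1-\tilde\rho)\tilde b|\le\min(1,\rho_\alpha^2)+4|\rho_\alpha-\tilde\rho|+2|b_\alpha-\tilde b| .
\]

Thus \(\phi=1_B(1-\tilde\rho)\tilde b\) approximates \(f^\alpha-f^\theta\) with mean error at most \(CD^3\eta\). It is a combination of the functions \(1_Bb_{\alpha_i}\) and \(1_B\rho_{\alpha_j}b_{\alpha_i}\), which are bounded by 2 and do not depend on \(\alpha\). Let \(\psi_\alpha\) list the coefficients \(a_i\) and \(-a_ia_j\).

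Define \(N_u\) by the formula for \(e+|\kappa|\), omitting records shorter than \(L\) and replacing \((f^\alpha-f^\theta)(w_t)\) by \(\phi(w_t')\). This is a seminorm in the coefficients. Lemma 1 gives the error bound. ∎

**Lemma 4.** *Let \(N_1,\dots,N_m\le R\|\cdot\|\) be seminorms on a normed space of dimension \(b\). If \(\|z_k\|+\sum_{j<k}N_j(z_k)\le B\) for all \(k\le m\), then*
\[
\sum_{k\le m}\min(B,N_k(z_k))\le6bB\log(1+mR).
\]

**Proof.** Let \(Z_k=\int\exp(-\|z\|-\sum_{j<k}N_j(z))\,dz\), and let \(X\) have density proportional to the integrand. The density of \(X+z_k/B\) is at most \(e\) times that of \(X\). The function \(\varphi(t)=1-e^{-t}\) is increasing and subadditive, so
\[
\varphi(N_k(z_k)/B)\le(1+e)\,\mathbb E\varphi(N_k(X))\le(1+e)\log(Z_k/Z_{k+1}).
\]
Sum over \(k\), using \(\varphi(t)\ge(1-1/e)\min(1,t)\) and \(Z_{m+1}\ge(1+mR)^{-b}Z_1\). ∎

**4. Adaptive control algorithm.** Time is divided into stages \([n,2n)\), with \(n\) a power of 2. Each stage starts afresh. The control \(v^\circ\) is used until \(n\) is large enough for the estimates below. Put
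\[
\Gamma=\lceil\max(D,\log_2|\mathcal N|,L^2)\rceil\le e^{C\ell(n)} .
\]
The *levels* are the numbers \(\Delta=1,\frac12,\frac14,\dots\) that are at least \(\Gamma^{18}/H\). There are at most \(L\) of them, and the smallest is denoted by \(\Delta_*\).

An *episode* with law \(u\) consists of \(L\) *reset steps* under \(v^\circ\), whose observations are ignored, followed by the use of \(u\). The controller keeps a set \(S\) of candidate models, initially \(\mathcal N\). A *likelihood test* on a list of records removes from \(S\) each \(\alpha\) whose likelihood \(\prod\Lambda^\alpha\) is less than \(\delta/|\mathcal N|\) times the largest one in \(S\).

*Initial probing.* Repeat the following \(H\) times. Choose \(\alpha,\alpha'\in S\) maximizing \(\sup_uh_u(\alpha,\alpha')^2\), the supremum being over laws of length \(L\). Run one episode with a law, fixed in advance for this pair, that attains at least half of the supremum. Apply the likelihood test to all records collected so far. The purpose is to obtain
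\[
\sup_uh_u(\alpha,\alpha')^2\le\Gamma^5/H\qquad(\alpha,\alpha'\in S). \tag{8}
\]

The stage continues in *rounds*. Each round plans a list of experiments, guessing their outcomes by majority vote, and then tests the guesses together.

Let \(S_0\) be the set \(S\) at the start of the round. A *probe* is a pair \(\xi=(\alpha,\Delta)\). It defines the pseudometric
\[
\varrho_\xi(\theta,\theta')=\Gamma^3\max\Big\{\frac{|J_\theta(u_\alpha)-J_{\theta'}(u_\alpha)|}{\Delta},\ \frac{h_{u_\alpha}(\theta,\theta')}{\sqrt\Delta}\Big\}.
\]
Let \(S_\xi\) be the set of \(\theta\in S_0\) such that more than half of \(S_0\) lies within \(\varrho_\xi\)-distance 1 of \(\theta\). Two majorities intersect, so \(S_\xi\) has diameter at most 2.

*Planning.* This part involves no interaction with the system. Start with \(S'=S_0\). In step \(k\), let \(\alpha_k\) minimize \(\lambda^\alpha\) over \(S'\), and write \(u_k=u_{\alpha_k}\). For \(\Delta=1,\frac12,\dots,\Delta_*\) in turn:

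1. Put \(\xi=(\alpha_k,\Delta)\) on the list and replace \(S'\) by \(S'\cap S_\xi\).
2. If \(S'\) is empty, stop planning.
3. If \(J_\theta(u_k)>\lambda^{\alpha_k}+\Delta\) for some \(\theta\in S'\), *reject* \(\alpha_k\) at level \(\Delta\) and begin step \(k+1\).

If \(\alpha_k\) passes all levels, planning stops and \(u_k\) is the *proposal*.

*Testing.* The levels on the list are tested in decreasing order. At level \(\Delta\), let \(I_0\) be the set of \(k\) for which \((\alpha_k,\Delta)\) is listed. Choose at most \(2\log_2|\mathcal N|+2\) subsets \(I\subset I_0\), including \(I_0\), such that each pair \(\theta,\theta'\in\mathcal N\) satisfies, for one of them,
\[
\Big|\sum_{k\in I}(J_\theta-J_{\theta'})(u_k)\Big|\ge\frac12\max_{k\in I_0}|(J_\theta-J_{\theta'})(u_k)|. \tag{9}
\]
Such subsets exist by a union bound, since a uniformly random subset satisfies (9) with probability at least \(1/2\).

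Put \(K=\Gamma^{11}/\Delta\). For each chosen \(I\), make one *run*: read the cost, perform \(K\) episodes with each \(u_k\), \(k\in I\), and read the cost again. Use \(v^\circ\) while waiting for a reading. Remove \(\theta\) from \(S\) if the difference \(\Sigma\) of the two readings satisfies
\[
\Big|\Sigma-KH\sum_{k\in I}J_\theta(u_k)\Big|>\Gamma^8H/4. \tag{10}
\]
For each \(k\in I_0\), also apply the likelihood test to the \(K\) records of \(u_k\) from the run with \(I=I_0\).

If \(|S|\le|S_0|/2\) after a level has been tested, a new round begins. If all levels are completed without this happening, episodes with the proposal fill the rest of the stage. If (8) fails, \(S\) becomes empty, or a needed proposal does not exist, \(v^\circ\) is used for the rest of the stage.

We record one property of the list. If \((\alpha_j,\Delta)\) is listed and \(k>j\), then
\[
J_{\alpha_k}(u_j)\le\lambda^{\alpha_j}+2\Delta,\qquad\lambda^{\alpha_j}\le\lambda^{\alpha_k}. \tag{11}
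\]
Indeed, \(\alpha_k\in S'\) throughout step \(j\), and either \(\Delta=1\) or \(\alpha_j\) passed level \(2\Delta\).

**Lemma 5.** *If (8) holds, planning takes at most \(\Gamma^4\) steps.*

**Proof.** Suppose that \(\Gamma^3\) steps end in rejection at the same level \(\Delta\). Take \(\theta\in S'\) just after the last of them. Below, \(j\) and \(k\) range over these steps.

Both \(\theta\) and the model that rejected \(\alpha_k\) belong to \(S_{(\alpha_k,\Delta)}\). So \(J_\theta(u_k)-\lambda^{\alpha_k}\ge\Delta/2\), and (3) gives
\[
d(\theta,\alpha_k,u_k)\ge\Delta/C .
\]
For \(j<k\), both \(\theta\) and \(\alpha_k\) belong to \(S_{(\alpha_j,\Delta)}\). By (11) and Lemma 2(a), \(|J_{\alpha_k}(u_j)-\lambda^{\alpha_k}|\le2\Delta\). Hence (4) gives
\[
d(\theta,\alpha_k,u_j)\le C\Delta/\Gamma^3 .
\]

Apply Proposition 3 with \(\eta=\Gamma^5/H\). Its error is at most \(C\Gamma^8/H\le\Delta/\Gamma^3\), so the two estimates also hold for \(N_{u_j}(\psi_{\alpha_k})\), with other constants. Lemma 4, applied to the seminorms \(N_{u_j}/\Delta\) with \(B=C\), yields \(\Gamma^3\le CD^2L\). This is false for large \(n\). There are at most \(L\) levels, and the claim follows. ∎

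A stage has at most \(\log_2|\mathcal N|+1\) rounds. Its number of readings is therefore at most
\[
CL(1+\log|\mathcal N|)^2\le e^{C\sqrt{\log n}}. \tag{12}
\]
The test episodes last at most \(C\Gamma^{17}H/\Delta_*\le Cn/\Gamma\) steps in total. Initial probing and waiting take at most \(C\Gamma^3H\) steps. So all rounds fit into the stage.

Let \(\alpha_*\) be as in (7). Given the past before an episode, the state after its reset steps has a law within \(\delta\) of \(\nu\). By coupling, at the price of probability \(Cn^2\delta\), we may suppose in the next two proofs that episodes start from \(\nu\). For events that concern only records, we may also suppose that the records are generated by \(\alpha_*\).

In that case let \(Z_\alpha\) be the likelihood ratio of \(\alpha\) to \(\alpha_*\) along successive records, obtained with laws \(u^{(1)},u^{(2)},\dots\). Both \(Z_\alpha\) and \(Z_\alpha^{1/2}\exp(\frac12\sum_jh_{u^{(j)}}(\alpha,\alpha_*)^2)\) are nonnegative supermartingales. With probability at least \(1-2\delta\), none of them ever exceeds \(|\mathcal N|/\delta\). Then \(\alpha_*\) survives the likelihood test, and each survivor satisfies
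\[
\sum_jh_{u^{(j)}}(\alpha,\alpha_*)^2\le3\log(|\mathcal N|/\delta)\le6\Gamma. \tag{13}
\]

**Lemma 6.** *With probability at least \(1-n^{-3}\), initial probing retains \(\alpha_*\) and achieves (8).*

**Proof.** Work on the event just described. Let \(8\tau\) be the final maximum of the left side of (8); we may assume \(\tau>0\). One member \(\theta_k\) of the \(k\)th chosen pair has \(h_{u^{(k)}}(\theta_k,\alpha_*)^2\ge\tau\). Write \(\Lambda^*=\Lambda^{\alpha_*}\) and, with \(0/0=0\), put
\[
\chi_k=\int\frac{(\Lambda^{\theta_k}-\Lambda^*)^2}{\Lambda^{\theta_k}+\Lambda^*}\,d\sigma^{u^{(k)}}\ge\tau,\qquad G_k=\frac{\tau}{\chi_k}\cdot\frac{\Lambda^{\theta_k}-\Lambda^*}{\Lambda^{\theta_k}+\Lambda^*}.
\]
Then \(|G_k|\le1\) and \(\mathbb E_{\alpha_*}^{u^{(k)}}G_k^2\le\tau\).

The seminorms \(N_k(F)=|\int G_k\sum_{i\ge1}F_i\,d\sigma^{u^{(k)}}|\) are bounded by \(s\|F\|\), and \(N_k(F^{\theta_k}-F^{\alpha_*})=\tau\). By (1) and (13),
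\[
\sum_{j<k}N_j(F^{\theta_k}-F^{\alpha_*})\le C(\sqrt{\tau H\Gamma}+\Gamma).
\]
Lemma 4, applied to \(\widetilde F^{\theta_k}-\widetilde F^{\alpha_*}\), gives \(H\tau\le CDL(\sqrt{\tau H\Gamma}+\Gamma)\). Hence \(H\tau\le CD^2L^2\Gamma\le C\Gamma^4\), which implies (8). ∎

Call a law \(u\) *safe at level* \(\Delta\) if \(J_{\alpha_0}(u)\le\lambda^{\alpha_0}+5\Delta\).

**Lemma 7.** *Suppose that, when the test of level \(\Delta\) begins, \(\alpha_*\in S\) and all laws to be tested are safe at that level. Then, with conditional probability at least \(1-n^{-3}\), \(\alpha_*\) survives and every survivor \(\theta\) has \(\varrho_\xi(\theta,\alpha_*)\le1\) for all listed probes \(\xi\) of that level.*

**Proof.** A run contains at most \(\Gamma^4K\) episodes. Reset steps and waiting contribute at most \(\Gamma^4KL+CH\le CH\) to \(\Sigma\).

The remaining episode costs are independent and bounded by \(H\). By Lemma 2(b), their total variance is at most \(C\Gamma^4K\Delta H^2=C\Gamma^{15}H^2\). By Bernstein's inequality, their sum deviates from its mean by more than \(\Gamma^8H/8\) with probability at most \(2e^{-\Gamma/C}\le\delta\). Outside these events, (7) shows that (10) does not remove \(\alpha_*\).

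Then (9) and (10) give \(|(J_\theta-J_{\alpha_*})(u_k)|\le\Gamma^8/K=\Delta/\Gamma^3\) for each survivor \(\theta\). By (13), \(h_{u_k}(\theta,\alpha_*)^2\le6\Gamma/K\le\Delta/\Gamma^6\). The exceptional probabilities add up to at most \(C(n^2+\Gamma^4)\delta\le n^{-3}\). ∎

We can now state the main result.

**Theorem 1.** *Let \(V\) be finite and let (A.1)–(A.3) hold. There is a constant \(C=C(\beta,|V|,s,T)\) such that, for every model and initial law, the control described above has the following properties.*

(a) *It reads the cost at most \(e^{C\sqrt{\log n}}\) times before time \(n\), for all \(n\ge3\).*

(b) *\(\mathbb ER_n\le\sqrt n\,e^{C\ell(n)}\) for all \(n\ge3\).*

(c) *Almost surely, \(R_n\le\sqrt n\,e^{C\ell(n)}\) for all sufficiently large \(n\).*

**Proof.** Part (a) follows by summing (12) over the stages.

Consider one stage. Exclude the exceptional event of Lemma 6, and that of Lemma 7 for each test whose hypotheses hold. There are at most \((\Gamma+1)L\) tests. Note that (7) and Lemma 2(a) give \(\lambda^{\alpha_*}\le\lambda^{\alpha_0}+C/H\).

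We show by induction that all tested laws are safe, so that \(\alpha_*\) is never removed. Safety is trivial at level 1. Suppose a round reaches a level \(\Delta<1\). More than half of \(S_0\) survived the earlier levels. By Lemma 7,
\[
\alpha_*\in S_\xi\quad\text{for every listed probe }\xi\text{ of level greater than }\Delta. \tag{14}
\]
Let \(j\) be the first planning step that lists a probe of level \(\Delta\). Earlier steps list only greater levels, so \(\alpha_*\in S'\) when step \(j\) begins. Hence \(\lambda^{\alpha_j}\le\lambda^{\alpha_*}\). By (11) and Lemma 2(a), every \(k\ge j\) satisfies
\[
\lambda^{\alpha_k}\le\lambda^{\alpha_*}+2\Delta+C/H .
\]
If \((\alpha_k,\Delta)\) is listed, then \(\alpha_k\) passed level \(2\Delta\). So some \(\theta\in S_{(\alpha_k,2\Delta)}\) has \(J_\theta(u_k)\le\lambda^{\alpha_k}+2\Delta\). By (14),
\[
J_{\alpha_*}(u_k)\le\lambda^{\alpha_*}+4\Delta+4\Delta/\Gamma^3+C/H .
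\]
Together with (7), this shows that \(u_k\) is safe at level \(\Delta\).

In the last round, \(\alpha_*\in S_\xi\) for all listed probes. Thus \(\alpha_*\) stays in \(S'\) throughout planning, and there is a proposal \(u_k\). It satisfies \(J_{\alpha_*}(u_k)\le\lambda^{\alpha_k}+\Delta_*\le\lambda^{\alpha_*}+\Delta_*\), so it is safe at level \(\Delta_*\).

Assign level \(\Delta_*\) to the episodes with the proposal. For the \(i\)th episode with a law of length \(H\), let \(\Delta_i\) be its level. Let \(X_i\) be its cost without the reset steps, minus \(H\lambda^{\alpha_0}\). There are at most \(C\Gamma^2L\) runs and at most \(H\) episodes with the proposal, so
\[
\sum_i\Delta_i\le C\Gamma^2L\cdot\Gamma^{15}+H\Delta_*\le C\Gamma^{18}.
\]
For a safe law, Lemma 2(b) and the inequality \(e^x\le1+x+x^2\) for \(x\le1\) give
\[
\mathbb E[e^{X_i/H}\mid\text{past}]\le e^{C\Delta_i}.
\]
The reset error \(\delta\) is absorbed in the constant. Apply the maximal inequality to the supermartingale \(\exp\sum(X_i/H-C\Delta_i)\), stopped before the first unsafe episode. Initial probing, resets, waiting and one unfinished episode cost at most \(C\Gamma^3H\). We conclude that, with probability at least \(1-n^{-2}\),
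\[
\max_{n\le m\le2n}\ \sum_{k=n}^{m-1}\big(c(x_k,v_k)-\lambda^{\alpha_0}\big)\le C\Gamma^{18}H. \tag{15}
\]
Summation over the stages gives (b), and the Borel–Cantelli lemma gives (c). ∎

**Corollary 1.** *Let \(V\) be a compact metric space and let (A.1)–(A.3) hold. There is an adaptive control with \(n^{o(1)}\) readings before time \(n\) such that \(\limsup R_n/n\le0\) a.s. for every model satisfying*
\[
\sup_x\Big[\int|p(x,v,\cdot)-p(x,v',\cdot)|\,d\nu+|c(x,v)-c(x,v')|\Big]\to0\quad\text{as }\operatorname{dist}(v,v')\to0 .
\]
*In such a model every admissible control has \(\liminf R_n/n\ge0\) a.s.*

**Proof.** Take increasing finite sets \(V_j\ni v^\circ\) with dense union. Let \(\lambda_j\ge\lambda^{\alpha_0}\) and \(U_t^j\) be the corresponding values. Rounding the controls of a law shows that \(U^j_t(1)\to U_t(1)\) for each \(t\). The proof of (2) does not use finiteness of \(V\). With Lemma 2(a) for \(V_j\), it gives
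\[
\lim_j\lambda_j\le(m_t+2\beta^{-2})/t .
\]
Under an admissible control, every block of \(t\) steps after time 0 has conditional mean cost at least \(m_t\). So the lower limit of the average cost is at least \(m_t/t\), both in the mean and, by the martingale law of large numbers, a.s. Letting \(t\to\infty\) proves \(\lambda_j\to\lambda^{\alpha_0}\) and the last assertion.

In stage \(n\) use the algorithm with control set \(V_{j(n)}\). Let \(j(n)\to\infty\) so slowly that the stage estimates apply, (12) is \(n^{o(1)}\), and the right side of (15) is \(o(n)\). This choice does not depend on the model. Now apply (15), with \(\lambda_{j(n)}\) in place of \(\lambda^{\alpha_0}\), and the Borel–Cantelli lemma. ∎

**5. Lower bounds.** In this section \(\beta\in(0,1)\) is the original constant of (A.1), \(V\) is finite with \(|V|\ge2\), and the \(Q_i\) are arbitrary. Controls may be randomized, and readings may be taken at any times. We map \(V\) onto \(\{0,1\}\) and use models that depend only on the image of the control.

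Say that \(a:\{0,1\}^m\to[0,1]\) has *width* \(W\) if it can be computed by reading the word from left to right, with at most \(W\) memory states after each letter.

**Lemma 8.** *There is \(b=b(\beta)>0\) with the following property. Let \(a\) have width \(W\), and let \(0\le\Delta\le(b/(mW))^{m+1}\). Then some finite-state model satisfying (A.1) and (A.2), with \(g\) constant and uniform initial law, has costs in \(\{0,1\}\) with conditional means*
\[
\tfrac12\big(1-\Delta\,a(v_{k-m-1},\dots,v_{k-2})\big)\qquad(k>m) \tag{16}
\]
*given the earlier costs and controls. For \(k\le m\) the conditional mean is \(\frac12\).*

**Proof.** The state has \(m+1\) coordinates. For \(i\le m\), coordinate \(i\) holds a sign and a memory state after \(i\) letters. The last coordinate is a sign \(\zeta\), and the cost is \((1-\zeta)/2\).

Put \(\eta=\Delta^{1/(m+1)}\). The coordinates are updated independently. Each is redrawn uniformly with probability \(1-\eta\). Otherwise:

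- coordinate 1 takes the sign \(+1\) and the memory state after the letter \(v\);
- coordinate \(i\), \(2\le i\le m\), copies the old coordinate \(i-1\) and advances its memory by \(v\);
- the last coordinate is drawn with mean equal to the sign in the old coordinate \(m\) times the value of \(a\) stored there.

With respect to the uniform law, the transition density lies between \((1-\eta)^{m+1}\) and \((1+2W\eta)^{m+1}\). So (A.1) holds for small \(b\).

The cost at time \(k\) is produced by one diagonal of updates, whose randomness affects no earlier cost or control. Any uniform draw on this diagonal makes \(\zeta\) symmetric. For \(k>m\) there is no such draw with probability \(\Delta\), which gives (16). ∎

We use the following theorem of Kalyanasundaram and Schnitger [13] and Razborov [17]. Two players hold vectors in \(\{0,1\}^K\) that have at most one common 1. Any protocol with shared randomness that decides whether there is a common 1, with error at most \(1/3\) on every such input, exchanges \(\Omega(K)\) bits.

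**Theorem 2.** *Fix \(\varepsilon\in(0,1)\). For all sufficiently large \(n\):*

(a) *every adaptive control has \(\mathbb ER_n\ge\sqrt n\,e^{\ell(n)/10}\) in some finite-state model satisfying (A.1) and (A.2);*

(b) *every adaptive control that makes at most \(\exp(\frac13\sqrt{\varepsilon\log n})\) readings before time \(n\) has \(\mathbb ER_n\ge n^{1-\varepsilon}\) in some such model.*

**Proof.** For a word \(w\), let \(N_w\) count the times \(m<k<n\) at which \(w\) is the argument of \(a\) in (16). If \(a(w)=1\), repeating \(w\) shows that \(\lambda^{\alpha_0}\le\frac12-\Delta/(2m)\). Hence
\[
\mathbb ER_n\ge\frac\Delta2\Big(\frac nm-\mathbb E\sum_{w'}a(w')N_{w'}\Big). \tag{17}
\]

(a) Let \(m=\lfloor\ell(n)/3\rfloor\) and \(\Delta=2^{m/2}/(m\sqrt{8n})\). The indicator of a word has width 2, and \((b/(2m))^{m+1}=n^{-1/3+o(1)}\ge\Delta\). So Lemma 8 applies.

In the model with \(a=0\), some word \(w\) has \(\mathbb EN_w\le n2^{-m}\). The relative entropy of the law of all costs and controls in that model, with respect to their law when \(a=1_{\{w\}}\), is at most \(\Delta^2n2^{-m}=1/(8m^2)\). By Pinsker's inequality, in the latter model
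\[
\mathbb EN_w\le n2^{-m}+n/(4m)\le n/(2m).
\]
Now (17) gives \(\mathbb ER_n\ge\Delta n/(4m)\ge\sqrt n\,2^{m/2}/(12m^2)\). Since \((\log2)/6>1/10\), this proves (a).

(b) Let \(m=2l+3\) be the largest odd integer with \(m^2\le\varepsilon\log n\), and put \(K=2^l\). Consider the \(K\) code words
\[
110\,b_10\,b_20\cdots b_l0,\qquad b_i\in\{0,1\}.
\]
Their occurrences cannot overlap, so their counts \(N_w\) sum to at most \(n/m\).

Let \(X,Y\in\{0,1\}^K\) be indexed by the code words and have at most one common 1. Set \(a(w)=(X_w+Y_w)/2\) on code words and \(a=0\) elsewhere. Use Lemma 8 with \(W=2^m\) and \(\Delta=(b/(m2^m))^{m+1}\). For large \(n\) we have \(\Delta/(24m)\ge e^{-m^2}\ge n^{-\varepsilon}\).

Suppose that a control with at most \(r\) readings has \(\mathbb ER_n<n^{1-\varepsilon}\) in all these models. If \(X_w=Y_w=1\), then \(a\le\frac12\) on the other code words, and (17) gives
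\[
\frac{\Delta n}{24m}>\mathbb ER_n\ge\frac\Delta4\,\mathbb E\Big(\frac nm-N_w\Big).
\]
By Markov's inequality, \(N_w>n/(2m)\) with probability at least \(2/3\). In that case \(w\) is the most frequent code word.

Two players holding \(X\) and \(Y\) can simulate this control. At each time a shared fair coin selects one of them. That player privately draws the cost according to (16), using his own vector in place of \(a\). At each reading they exchange their accumulated sums. The observations are generated from shared randomness, so both players know all the controls.

At the end they exchange their two bits at the most frequent code word. This decides whether there is a common 1, with error at most \(1/3\), using \(O((r+1)\log n)\) bits. Hence \(r+1=\Omega(2^l/\log n)\). Since \((\log2)/2>1/3\), this contradicts \(r\le\exp(\frac13\sqrt{\varepsilon\log n})\) for large \(n\). ∎
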